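# Competing with the Perceptron's Actual Mistakes in Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris (2023) showed that a binary matrix can be learned online with a mistake bound equal, up to a logarithmic factor, to the sum of the Novikoff bounds of its rows and columns under the best kernels. We show that these Novikoff bounds cannot be replaced by the mistake counts that they bound. Suppose that, with the best kernels and the worst order of presentation, the perceptron makes at most $a$ mistakes in total on the rows of an $m\times n$ matrix and at most $b$ on its columns. When $a/m$ and $b/n$ exceed a large enough constant times $\ln(m+n)$, we prove that the optimal mistake bound without the kernels is, up to logarithmic factors,
$$\min\{a+n\sqrt a,\ b+m\sqrt b,\ mn\}.$$
For square matrices, a learner can be forced into $\Omega(n^{3/2-\epsilon})$ mistakes while the perceptron makes only $\mathcal O(1/\epsilon)$ on each row and column. The lower bounds hold for randomised learners. The upper bound is attained by an inefficient algorithm. For the perceptron with an update threshold, we also prove a converse to Novikoff's theorem under the best kernels. It loses a factor $\mathcal O(\sqrt n)$, which is optimal up to a logarithm.

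**Keywords:** Online Learning, Matrix Completion, Kernel Perceptron, Lower Bounds

## 1. Introduction and Related Work

In online binary matrix completion a learner is asked for entries of a hidden matrix $U\in\{-1,1\}^{m\times n}$, one at a time, and sees each entry after predicting it. A learner who had a good kernel over the columns could run a separate perceptron on each row. It is natural to ask how many more mistakes must be made when no kernel is supplied.

The known answers measure the perceptron by the bound of Novikoff (1963). Herbster et al. (2016) gave a mistake bound in terms of the best margin common to all entries. Liu et al. (2020), building on Moridomi et al. (2018), removed its logarithmic factor. Pasteris (2023) gave each row its own margin, defining the *perceptronic complexity* $\tau(U)$ as the least sum of the rows' Novikoff bounds under a shared kernel. His algorithm PCMC makes $\mathcal O((\tau(U)+\tau(U^\top))\ln(m+n))$ mistakes, which also improves on the bound derived from Hazan et al. (2012). Such results are often read as saying that one can do nearly as well as a perceptron that knows the best kernel.

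In this paper we ask whether that reading can be made into a theorem. Let $\pi(U)$ be defined like $\tau(U)$, but with each Novikoff bound replaced by the perceptron's true worst-case number of mistakes. Novikoff's bound is easily seen to be loose for some kernels. One might still hope that the slack disappears when the kernel is optimised, or that a better learner could achieve about $\pi(U)+\pi(U^\top)$ mistakes.

We show that both hopes fail by a polynomial factor, and we determine what can be achieved instead. For square matrices with $\pi(U),\pi(U^\top)\le a$, where $a$ is between a large constant times $n\ln n$ and $n^2$, the answer is $n\sqrt a$ up to logarithmic factors. The upper bound needs only the assumption on the rows, and remains true if the perceptron is replaced by any deterministic algorithm that predicts in the span of its past instances. So, in the worst case, knowing that the columns are easy too is of almost no help. This is in sharp contrast to the bound of PCMC.

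Our hard matrices are sparse random matrices and subgraphs of incidence graphs. Such families were used by Ben-David et al. (2002) and Alon et al. (2016) as examples of simple classes with no good Euclidean embedding. Our main technical contribution is that, at suitable densities, the perceptron nevertheless learns them quickly, with one fixed kernel and in every order. There are earlier results on learning without a good embedding. Balcan et al. (2008) use general similarity functions with an $L_1$-constrained learner, and Kamath et al. (2020) use randomised or distribution-dependent embeddings. Both concern approximate learning from random samples.

Our upper bound combines three known tools: online-to-batch conversion (Littlestone, 1989), approximation in the span of a random sample (Balcan et al., 2006; Kamath et al., 2020), and the counting of sign patterns (Warren, 1968).

Section 2 fixes notation and Section 3 defines the mistake counts. Section 4 states the lower and upper bounds. Section 5 gives the converse to Novikoff's theorem and its consequence for PCMC. Section 6 presents the hard matrices and Section 7 the algorithm. All theorems are proved in Appendix A, in the order in which they are stated.

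## 2. Definitions

Let $[k]:=\{1,\dots,k\}$ and $L:=\ln(m+n)$. We write $[\![\cdot]\!]$ for the indicator of a predicate, $e_j$ for a basis vector, $I$ for the identity matrix and $J$ for the all-ones matrix. Row $i$ of $U$ is $u_i$. The sign function acts entrywise, with $\operatorname{sign}(0):=1$. Constants in asymptotic notation are absolute. A sign matrix is *$p$-random* if its entries are independent and each equals $1$ with probability $p$.

A *kernel* is a member of the set $\mathcal P^n$ of positive semidefinite $n\times n$ matrices. For $K\in\mathcal P^n$ and $u\in\{-1,1\}^n$ let
$$\rho(K)^2:=\max_j k_{j,j},\qquad \omega(K):=\max_{j\ne l}|k_{j,l}|,\qquad \delta(K,u):=\max_{w^\top Kw\le1}\ \min_j u_j(Kw)_j,$$
with $\omega(K):=0$ if $n=1$. The *Novikoff bound* of $(K,u)$ is $\rho(K)^2/\delta(K,u)^2$, taken to be infinite if $\delta(K,u)=0$. The perceptronic complexity is
$$\tau(U):=\min_{K\in\mathcal P^n}\sum_{i\in[m]}\frac{\rho(K)^2}{\delta(K,u_i)^2}.$$
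Taking $K=I$ shows that $\tau(U)\le mn$. Theorem 1 of Pasteris (2023) states that
$$\tau(U)=\min\sum_{i\in[m]}\max_{j\in[n]}\ (x_i\cdot z_j)^{-2},\tag{1}$$
where the minimum is over unit vectors $x_i,z_j$ of any dimension with $\operatorname{sign}(x_i\cdot z_j)=u_{i,j}$ for all $i,j$.

## 3. Mistake Complexity

Consider learning a single vector $u\in\{-1,1\}^n$ with a kernel $K$. A *kernel algorithm* is a deterministic algorithm that, before each trial, selects a vector $w\in\mathbb R^n$ supported on the columns presented so far. On receiving column $j$ it predicts $\operatorname{sign}((Kw)_j)$, and is then told $u_j$. We use two particular kernel algorithms. Both start from $w=0$ and update by $w\leftarrow w+u_je_j$.

- The *perceptron* updates when it makes a mistake.
- The *thresholded perceptron* updates when $u_j(Kw)_j\le\omega(K)$. This is the classical perceptron with margin, with its threshold set to the largest absolute similarity between distinct columns.

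Taking suprema over all finite sequences of columns, with repetition allowed, we define:

- $\pi(K,u)$, the worst-case number of mistakes of the perceptron;
- $\bar\pi(K,u)$, the worst-case number of updates of the thresholded perceptron;
- $\kappa(K,u)$, the least worst-case number of mistakes of any kernel algorithm, even one tailored to $K$ and $u$.

For each $\xi\in\{\kappa,\pi,\bar\pi\}$ let
$$\xi(U):=\min_{K\in\mathcal P^n}\sum_{i\in[m]}\xi(K,u_i).$$

**Theorem 1** *For all $K$ and $u$ we have $\kappa(K,u)\le\pi(K,u)\le\bar\pi(K,u)\le3\rho(K)^2/\delta(K,u)^2$. Hence*
$$\kappa(U)\le\pi(U)\le\bar\pi(U)\le3\tau(U).$$

We state our lower bounds for $\bar\pi$ and our upper bound for $\kappa$, so that each applies to all three quantities.

The kernel must be fixed before the order of presentation, since otherwise the benchmark degenerates. Indeed, let $U$ be any symmetric sign matrix with negative diagonal, let $K:=nI-U$, and present the diagonal first. The perceptron then makes exactly one mistake on each row.

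## 4. Online Matrix Completion

On trial $t$ the learner receives $(i_t,j_t)\in[m]\times[n]$, outputs a sign, and is shown $u_{i_t,j_t}$. We write $\mathcal M$ for its total number of mistakes. Theorem 2 of Pasteris (2023) states that the polynomial-time learner PCMC achieves
$$\mathcal M\in\mathcal O\big((\tau(U)+\tau(U^\top))L\big).\tag{2}$$

Our main result shows that no learner achieves (2) with $\pi$ in place of $\tau$. In the next two theorems the learner may be randomised and computationally unbounded, and each entry is presented once, in any fixed order.

**Theorem 2** *There is a constant $C$ with the following property. For all $m,n\in\mathbb N$, $a\ge CmL$ and $b\ge CnL$, and for every learner, there is $U\in\{-1,1\}^{m\times n}$ with $\bar\pi(U)\le a$ and $\bar\pi(U^\top)\le b$ on which*
$$\mathbb E\,\mathcal M\ \ge\ \frac1C\min\Big\{a+n\sqrt{a/L},\ \ b+m\sqrt{b/L},\ \ mn\Big\}.$$

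The gap remains polynomial when the perceptron makes only a constant number of mistakes on every row and column.

**Theorem 3** *Let $n\ge16$ and $\epsilon\in(0,1/2]$. For every learner there is $U\in\{-1,1\}^{n\times n}$ on which $\mathbb E\,\mathcal M\ge n^{3/2-\epsilon}/4$, together with kernels $K,K'$ such that $\bar\pi(K,u)\in\mathcal O(1/\epsilon)$ for every row $u$ of $U$ and $\bar\pi(K',u')\in\mathcal O(1/\epsilon)$ for every column $u'$ of $U$.*

With $\epsilon:=1/\ln n$ the learner makes $\Omega(n^{3/2})$ mistakes, although $\pi(U)+\pi(U^\top)\in\mathcal O(n\ln n)$.

To state the matching upper bound, define
$$\varphi(a,b):=\min\{a+n\sqrt a,\ b+m\sqrt b,\ mn\}.$$

**Theorem 4** *The deterministic, inefficient learner of Section 7, which is given only $m$ and $n$, satisfies on every matrix $U$ and every sequence of entries*
$$\mathcal M\in\mathcal O\Big(\big(1+\varphi(\kappa(U),\kappa(U^\top))\big)L\Big).$$

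Now take any $\xi\in\{\kappa,\pi,\bar\pi\}$, $a\ge CmL$ and $b\ge CnL$. By Theorems 1, 2 and 4, the optimal mistake bound for the class $\{U:\xi(U)\le a,\ \xi(U^\top)\le b\}$ lies between
$$\Omega\big(\varphi(a,b)/\sqrt L\big)\qquad\text{and}\qquad\mathcal O\big(\varphi(a,b)L\big).$$
Theorem 4 also shows that the exponent $3/2$ in Theorem 3 cannot be increased.

## 5. Analysing the Gap

Equation (2) and Theorem 3 imply that Novikoff's bound can be polynomially loose even after optimising the kernel. For the thresholded perceptron we can limit how loose it is.

**Theorem 5** *For all $U\in\{-1,1\}^{m\times n}$ we have $\tau(U)\le3\sqrt n\,\bar\pi(U)$.*

The proof replaces the given kernel by a new one, built from the square of its off-diagonal part. Theorems 7 and 8 below, with $p=n^{-1/2}$, give square matrices with $\tau(U)/\bar\pi(U)\in\Omega(\sqrt n/\ln n)$. So the factor in Theorem 5 is optimal up to a logarithm.

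Substituting Theorem 5 into (2) gives a new guarantee for PCMC:
$$\mathcal M\in\mathcal O\Big(\big(\sqrt n\,\bar\pi(U)+\sqrt m\,\bar\pi(U^\top)\big)L\Big).$$
On square matrices with $\bar\pi(U)+\bar\pi(U^\top)\in\mathcal O(n\ln n)$ this is $\mathcal O(n^{3/2}\ln^2n)$. By Theorem 3, PCMC is optimal in this regime up to logarithmic factors.

## 6. Examples

We give two families of matrices on which the perceptron does far better than any Novikoff bound. Both use a kernel of the form
$$K(V):=J+V^\top V+n(m+1)I,\qquad V\in[-1,1]^{m\times n}.$$
The first term is a bias, and the second makes two columns similar when they are positive in a common row. The third ensures that no column causes two updates. It makes the Novikoff bound very poor, but has no effect on the prediction for a new column.

### 6.1. The Girth Model

This example is explicit and shows the mechanism in its simplest form.

**Theorem 6** *Let $B$ be the matrix with $b_{i,j}:=[\![u_{i,j}=1]\!]$. If the bipartite graph defined by $B$ has no cycle of length $4$ or $6$, then $\pi(K(B),u_i)\le13$ for all $i\in[m]$.*

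For every prime power $q$ there is a $(q+1)$-regular bipartite graph of girth $8$ with $n=q^3+q^2+q+1$ vertices on each side (Benson, 1966). It has at least $n^{4/3}$ edges, and Theorem 6 applies to each of its subgraphs. An adversary can therefore set all non-edges to $-1$ and contradict a deterministic learner on every edge. This forces $n^{4/3}$ mistakes on a matrix with $\pi(U),\pi(U^\top)\le13n$.

### 6.2. The Random Model

To reach the exponent $3/2$ we need denser graphs, which contain many short cycles. We centre the matrix, so that these cycles contribute noise of mean zero. We then show that no order of presentation can exploit this noise for long.

**Theorem 7** *Let $U\in\{-1,1\}^{m\times n}$ be $p$-random with $0<p\le1/2$, and let $v_{i,j}:=[\![u_{i,j}=1]\!]-p$. With probability at least $1-2(m+n)^{-4}$, every $i\in[m]$ satisfies*
$$\bar\pi(K(V),u_i)\in\mathcal O\left(1+\frac{L}{\ln\big(1+1/(p^2m)\big)}\right)\subseteq\mathcal O\big((1+p^2m)L\big).$$

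**Theorem 8** *Let $U\in\{-1,1\}^{n\times n}$ be $p$-random with $1/n\le p\le1/2$. With probability tending to $1$ as $n\to\infty$,*
$$\tau(U)\ge pn^2/64\qquad\text{and}\qquad\kappa(U)\in\Omega(p^2n^2).$$

So for square matrices with $n^{-1/2}\le p\le1/2$, the best Novikoff bound is $\Omega(pn^2)$ whilst the perceptron makes $\mathcal O(p^2n^2\ln n)$ mistakes. No kernel algorithm, with any kernel, beats the perceptron here by more than a logarithmic factor.

The same model shows that Theorem 4 needs its restriction to kernel algorithms. Fix $\epsilon\in(0,1)$, let $m=n$ be large, and put $p:=n^{-\epsilon}$ and $k:=\lceil3/\epsilon\rceil$. Except with probability at most $n^{2k}p^{k^2}\le n^{-k}$, there is no $k\times k$ all-ones submatrix. An algorithm that knows the set of rows can then learn any row with fewer than $2k$ mistakes. It predicts $-1$ on new columns until it has seen $k$ positive ones, after which fewer than $k$ candidate rows remain. The same holds for the columns. Yet, by Lemma 10 below, completing such a matrix can cost $n^{2-\epsilon}/4$ mistakes.

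## 7. Algorithm

For each integer $a\in[0,mn]$ let $\mathcal K_a$ be the set of $m\times n$ sign matrices $X$ with $\kappa(X)\le a$, and let $\mathcal K'_a$ be the set of those with $\kappa(X^\top)\le a$. Our learner is the weighted halving algorithm (Littlestone and Warmuth, 1994) with a prior built from these sets.

1. Give each $X\in\{-1,1\}^{m\times n}$ the weight
$$\nu(X):=\sum_{a=0}^{mn}\left(\frac{[\![X\in\mathcal K_a]\!]}{|\mathcal K_a|}+\frac{[\![X\in\mathcal K'_a]\!]}{|\mathcal K'_a|}\right).$$
2. On each trial, predict by a weighted majority vote of the matrices that agree with all entries seen so far.

To analyse it we must bound $|\mathcal K_a|$. A kernel has about $n^2/2$ free parameters, which is too many for a direct count. However, at most $\sqrt a$ of its columns are enough to describe all but $n\sqrt a$ entries of the matrix. This leads to the following theorem.

**Theorem 9** *If $a\ge0$ is an integer and $s>0$ satisfies $a+n\sqrt a\le s\le mn$, then $|\mathcal K_a|\le(9mn/s)^{3s}$.*

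## 8. Conclusion

The bound of Pasteris (2023) cannot be extended from Novikoff bounds to the perceptron's actual mistakes. When the mistake budget per row and column is at least a large constant times $\ln(m+n)$, we have found the best possible replacement up to logarithmic factors. We leave three questions open.

- Our lower and upper bounds differ by a factor $\mathcal O(L^{3/2})$. What is the correct power of the logarithm?
- Can the bound of Theorem 4 be attained in polynomial time, at least with $\pi$ in place of $\kappa$?
- Does Theorem 5 hold for the perceptron without a threshold?

## Appendix A. Proofs

Theorems 2 and 3 use Theorem 7, and Theorems 4 and 8 use Theorem 9. The proofs of Theorems 7 and 9 use no other theorem of this paper.

### A.1. Proof of Theorem 1

The first inequality holds because the perceptron is a kernel algorithm.

For the second, take any run of the perceptron and delete the trials without a mistake. On each remaining trial $u_j(Kw)_j\le0\le\omega(K)$. By induction, the thresholded perceptron passes through the same vectors $w$ on this shortened sequence and updates on every trial.

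The third is Novikoff's argument. Let $w_*$ attain $\delta:=\delta(K,u)>0$, and write $\rho:=\rho(K)$. As $K$ is positive semidefinite, $\omega(K)\le\rho^2$. Each update therefore increases $w^\top Kw$ by at most $2\omega(K)+\rho^2\le3\rho^2$, and it increases $w_*^\top Kw$ by at least $\delta$. After $T$ updates, Cauchy–Schwarz gives $T\delta\le\sqrt{3T}\rho$. ∎

### A.2. Proof of Theorem 2

**Lemma 10** *Let $p\le1/2$ and $pmn\ge16$. Suppose that a $p$-random matrix lies in a set $\mathcal G$ with probability at least $3/4$. Then for every learner there is $U\in\mathcal G$ on which $\mathbb E\,\mathcal M\ge pmn/4$, when each entry is presented once in a fixed order.*

**Proof** Let $U$ be $p$-random. Given the past and the current prediction, each trial is a mistake with probability at least $p$. So $\mathcal M$ stochastically dominates a binomial variable with parameters $mn$ and $p$. By Chebyshev's inequality, $\mathcal M\ge pmn/2$ with probability at least $1-4/(pmn)\ge3/4$. With probability at least $1/2$ this holds together with $U\in\mathcal G$. Hence $\mathbb E\big[\mathcal M\,[\![U\in\mathcal G]\!]\big]\ge pmn/4$, and the lemma follows by averaging over $U$. ∎

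We also need a bound for very sparse matrices. Suppose that row $i$ has $d_i$ positive entries. Let $z_j:=(1,e_j)$, and let $x_i$ consist of $-1$ followed by twice the indicator vector of those entries. Then $x_i\cdot z_j=u_{i,j}$, $\|z_j\|^2=2$ and $\|x_i\|^2=1+4d_i$. Normalising these vectors and applying (1) and Theorem 1 gives
$$\bar\pi(U)\le3\tau(U)\le6m+24\sum_id_i.\tag{3}$$

Let $f$ be the minimum in the statement of the theorem. Let $U$ be $p$-random with $p:=cf/(mn)$, where $c\le1/2$ is a small constant. Since $f\le2\max\{a,n\sqrt{a/L}\}$, one of two cases holds.

- **Case 1: $pmn\le2ca$.** By Markov's inequality, $\sum_id_i\le8pmn$ with probability at least $7/8$. Then (3) gives $\bar\pi(U)\le6m+384ca$.
- **Case 2: $p^2m^2L\le4c^2a$.** By Theorem 7, with probability at least $7/8$ we have $\bar\pi(U)\le C_0(mL+4c^2a)$, where $C_0$ is an absolute constant.

Recall that $a\ge CmL$. For $c$ small enough and $C$ large enough, both bounds are at most $a$. The same argument applies to $U^\top$. So with probability at least $3/4$ we have both $\bar\pi(U)\le a$ and $\bar\pi(U^\top)\le b$.

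If $pmn\ge16$ then Lemma 10 gives $\mathbb E\,\mathcal M\ge cf/4$ on some such matrix. Otherwise consider the two constant matrices. By (1) and Theorem 1 they satisfy $\bar\pi(U)\le3m\le a$ and $\bar\pi(U^\top)\le3n\le b$. On one of them the first trial is a mistake with probability at least $1/2\ge cf/32$. Taking $C\ge32/c$ completes the proof. ∎

### A.3. Proof of Theorem 3

Let $m=n$ and $p:=n^{-1/2-\epsilon}$. Then $p\le1/2$, $pn^2\ge16$ and $\ln(1+1/(p^2n))\ge2\epsilon\ln n$. Applying Theorem 7 to $U$ and to $U^\top$ shows that the required kernels exist with probability at least $3/4$. The result now follows from Lemma 10. ∎

### A.4. Proof of Theorem 4

The total weight is initially $2(mn+1)$. Each mistake removes at least half of the remaining weight, and $U$ is never removed. By Theorem 1, both $a:=\kappa(U)$ and $b:=\kappa(U^\top)$ are at most the corresponding perceptron counts. These are at most $mn$, as the identity kernel shows. Hence
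$$\mathcal M\le\log_2\frac{2(mn+1)}{\nu(U)}\le\log_2(2mn+2)+\min\{\log_2|\mathcal K_a|,\ \log_2|\mathcal K'_b|\}.$$

Put $s:=a+n\sqrt a$. We claim that $\log_2|\mathcal K_a|\in\mathcal O(sL)$.

- If $s=0$ then $\mathcal K_a$ contains only the all-ones matrix, since the first prediction of a kernel algorithm is always $1$.
- If $0<s\le mn$ then the claim follows from Theorem 9.
- If $s>mn$ then it follows from $|\mathcal K_a|\le2^{mn}$.

By transposition, $\log_2|\mathcal K'_b|\in\mathcal O((b+m\sqrt b)L)$. Finally, the learner never errs twice on one entry, so $\mathcal M\le mn$. ∎

### A.5. Proof of Theorem 5

We use the following first-order condition twice. If $G$ is symmetric and $\mu$ minimises $\mu^\top G\mu$ over probability vectors, with minimum value $g$, then
$$(G\mu)_j\ge g\text{ for all }j,\quad\text{with equality whenever }\mu_j>0.\tag{4}$$
The inequality follows by differentiating in the direction $e_j-\mu$. The equality then follows by averaging over $\mu$.

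Let $K$ attain $\bar\pi(U)$. If $\omega(K)=0$ then every new column causes an update, so $\bar\pi(U)\ge mn\ge\tau(U)$. Otherwise rescale so that $\omega(K)=1$. Let $F$ be $K$ with its diagonal set to zero, and define the kernel
$$K':=\frac{F^2}{2\sqrt n}+\frac{5\sqrt n}{2}I=\big(F+2\sqrt n\,I\big)+\frac{(F-\sqrt n\,I)^2}{2\sqrt n}.\tag{5}$$
The entries of $F$ lie in $[-1,1]$, so $\rho(K')^2\le3\sqrt n$.

Fix a row $u$. Let $D:=\operatorname{diag}(u)$ and $M:=\bar\pi(K,u)\ge1$.

**Lemma 11** *Every probability vector $\mu$ satisfies $\mu^\top DK'D\mu\ge1/M$.*

**Proof** If $M\ge\sqrt n$ then the first form in (5) gives $\mu^\top DK'D\mu\ge\sqrt n\,\|\mu\|^2\ge1/\sqrt n\ge1/M$.

Now let $M<\sqrt n$ and $G:=D(F+2\sqrt n\,I)D$. By the second form in (5), it is enough to show that the minimum $g$ of $\mu^\top G\mu$ is at least $1/M$. Let $\mu$ be a minimiser, with support $S$. Start from $x=0$ and, while some $j\in S$ has $(Gx)_j\le1$, choose such a $j$ and add $e_j$ to $x$.

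We claim that the chosen columns are distinct, and that the thresholded perceptron with kernel $K$ updates on each of them in turn. Suppose that this is true so far, so that at most $M$ columns have been chosen. A column $j$ that has already been chosen has $(Gx)_j\ge2\sqrt n-(M-1)>1$, so it cannot be chosen again. For any other column, $(Gx)_j=u_j(Kw)_j$, where $w=Dx$ is the vector held by the thresholded perceptron. This proves the claim.

The process therefore stops with $\|x\|_1\le M$ and $(Gx)_j>1$ for all $j\in S$. Since $x$ is supported on $S$, (4) gives $1<\mu^\top Gx=g\|x\|_1$. Hence $g>1/M$. ∎

Now apply (4) to $DK'D$, whose minimum is some $g'\ge1/M$, attained at $\mu$. The vector $w:=D\mu/\sqrt{g'}$ has $w^\top K'w=1$ and $u_j(K'w)_j\ge\sqrt{g'}$ for all $j$. So $\delta(K',u)^2\ge1/M$, and the Novikoff bound of $(K',u)$ is at most $3\sqrt n\,M$. As $K'$ does not depend on the row, summing over the rows proves the theorem. ∎

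### A.6. Proof of Theorem 6

From here on, sums over $j\ne l$ are over ordered pairs.

**Lemma 12** *Let $K=K(V)$. Run the perceptron, with $\theta:=0$, or the thresholded perceptron, with $\theta:=\omega(K)$, on a vector $u$. Then no column causes two updates, and the set $S$ of columns that cause the first $T$ updates satisfies*
$$\sum_{j\ne l\in S}u_ju_lk_{j,l}\le2T\theta.$$

**Proof** An update on column $j$ requires $u_j(Kw)_j\le\theta\le\omega(K)\le m+1$. Suppose that no column has yet caused two updates and that $j$ has caused one. Then
$$u_j(Kw)_j\ge k_{j,j}-(n-1)(m+1)\ge m+2,$$
so $j$ does not cause another. If the first $T$ updates are on $j_1,\dots,j_T$, then $\sum_{r<t}u_{j_r}u_{j_t}k_{j_r,j_t}\le\theta$ for each $t$. Summing over $t$ and doubling gives the result. ∎

Fix a row $i$. Suppose that the first $T$ mistakes are on $P$ positive and $R$ negative columns. We bound the contribution of $B^\top B$ to the sum in Lemma 12.

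- Two positive columns share row $i$, so these pairs contribute at least $P(P-1)$.
- Pairs of negative columns contribute at least $0$.
- For a negative column $l$, the sum of $(B^\top B)_{j,l}$ over all positive columns $j$ counts the paths of length $3$ from $i$ to $l$. Two such paths would create a cycle of length at most $6$. So mixed pairs contribute at least $-2R$.

The matrix $J$ contributes $(P-R)^2-T$. Lemma 12 therefore gives
$$(P-R)^2-(P+R)+P(P-1)-2R\le0.$$
With $x:=R-P$ this reads $(x-3/2)^2+(P-5/2)^2\le17/2$. By Cauchy–Schwarz,
$$T=2P+x\le13/2+\sqrt{85/2}<14.\qquad∎$$

### A.7. Proof of Theorem 7

We first bound the lower tail of the noise that comes from a single row.

**Lemma 13** *Let $v_1,\dots,v_T$ be independent, each equal to $1-p$ with probability $p$ and to $-p$ otherwise. Let $\sigma\in\{-1,1\}^T$ and $Y:=\sum_{j\ne l}\sigma_j\sigma_lv_jv_l$. For all $\lambda>0$,*
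$$\ln\mathbb E\,e^{-\lambda Y}\le10\lambda^2e^{2\lambda}p^2T^2.$$

**Proof** Let $Q:=\sum_jv_j^2$, so that $Y=(\sum_j\sigma_jv_j)^2-Q\ge-Q$. Let $\eta:=e^\lambda-1\le\lambda e^\lambda$ and $h_r:=\mathbb E[v_1^re^{\lambda v_1^2}]$. We have $\mathbb Ev_1=0$, $\mathbb Ev_1^2\le p$, and $0\le e^{\lambda x}-1\le\eta x$ for $x\in[0,1]$. Hence
$$1\le h_0\le1+\eta p,\qquad|h_1|\le\eta p\le e^\lambda p,\qquad h_2\le e^\lambda p.$$

If $\eta pT\ge1$ then $\ln\mathbb Ee^{-\lambda Y}\le T\ln h_0\le\eta pT\le(\eta pT)^2$, which is enough.

Now let $\eta pT<1$, so that $h_0^T\le e$ and $T|h_1|\le1$. By Taylor's theorem,
$$e^{-\lambda Y}\le1-\lambda Y+\tfrac12\lambda^2Y^2e^{\lambda Q}.$$
In the expansion of $Y^2$, the numbers of terms with two, three and four distinct indices are at most $2T^2$, $4T^3$ and $T^4$ respectively. By independence,
$$\mathbb E[Y^2e^{\lambda Q}]\le h_0^T\big(2T^2h_2^2+4T^3h_2h_1^2+T^4h_1^4\big)\le7e\cdot e^{2\lambda}p^2T^2.$$
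The lemma follows because $\mathbb EY=0$ and $7e/2<10$. ∎

Write $K:=K(V)$ and $N:=m+n$, and define
$$\lambda:=\frac13\ln\Big(1+\frac1{680p^2m}\Big),\qquad z:=1+\frac{6L}\lambda,\qquad T:=\lceil204z\rceil.$$
Since $\lambda e^{2\lambda}\le(e^\lambda-1)e^{2\lambda}\le e^{3\lambda}-1$, we have
$$10\lambda^2e^{2\lambda}p^2m\le\lambda/68.\tag{6}$$

**The threshold.** Fix columns $j\ne l$ and a sign $\sigma$. Apply Lemma 13, with two variables, to each row. By (6) and Markov's inequality,
$$\Pr\Big(2\sigma\sum_iv_{i,j}v_{i,l}\le-2z\Big)\le e^{-2\lambda z+4\lambda/68}\le e^{-\lambda z}\le N^{-6}.$$
There are at most $n^2$ choices of $\{j,l\}$ and $\sigma$. So, except with probability at most $N^{-4}$,
$$\omega(K)\le1+z\le2z.\tag{7}$$

**The signal.** Fix a row $i$ and a set $S$ of $T$ columns. We split the sum in Lemma 12 as
$$\sum_{j\ne l\in S}u_{i,j}u_{i,l}k_{j,l}=\underbrace{\sum_{j\ne l\in S}u_{i,j}u_{i,l}(1+v_{i,j}v_{i,l})}_{X(i,S)}+\underbrace{\sum_{i'\ne i}\ \sum_{j\ne l\in S}u_{i,j}u_{i,l}v_{i',j}v_{i',l}}_{Z(i,S)}.$$
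Let $P$ be the number of $j\in S$ with $u_{i,j}=1$. We have $u_{i,j}v_{i,j}=|v_{i,j}|\le1$, and $|v_{i,j}|\ge1/2$ when $u_{i,j}=1$. Hence
$$X(i,S)\ge(2P-T)^2+(P/2)^2-2T\ge T^2/17-2T.\tag{8}$$
The last step is Cauchy–Schwarz applied to $T=4(P/2)-(2P-T)$.

**The noise.** Conditional on row $i$, $Z(i,S)$ is a sum of $m-1$ independent variables of the form in Lemma 13. By (6),
$$\Pr\big(Z(i,S)\le-T^2/34\big)\le e^{-\lambda T^2/34+\lambda T^2/68}\le e^{-3\lambda zT}\le N^{-18T}.$$
There are at most $N^{T+1}$ pairs $(i,S)$. So, except with probability at most $N^{-4}$,
$$Z(i,S)>-T^2/34\quad\text{for all }i\text{ and all }S\text{ of size }T.\tag{9}$$

Suppose that (7) and (9) hold, and that some sequence of columns causes $T$ updates on row $i$. Let $S$ be the set of columns that cause the first $T$ updates. By Lemma 12 and (7), $X(i,S)+Z(i,S)\le4Tz$. On the other hand, (8) and (9) give
$$X(i,S)+Z(i,S)>T^2/34-2T\ge6Tz-2T\ge4Tz.$$
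This is a contradiction, so $\bar\pi(K,u_i)<T$ for every $i$.

By concavity, $\ln(1+x/680)\ge\ln(1+x)/680$ for $x>0$, which gives the first bound in the theorem. The second follows from $1/\ln(1+1/x)\le1+x$. ∎

### A.8. Proof of Theorem 8

**The bound on $\tau$.** Define $V$ as in Theorem 7. For fixed $\sigma,\sigma'\in\{-1,1\}^n$, the quantity $\sigma^\top V\sigma'$ is a sum of independent variables of mean zero and modulus at most $1$, with total variance at most $pn^2$. Let $t:=4n\sqrt{pn}$, and note that $t\le4pn^2$. Bernstein's inequality gives
$$\Pr(\sigma^\top V\sigma'>t)\le\exp\Big(-\frac{t^2}{2pn^2+2t/3}\Big)\le e^{-3n}.$$
So with probability at least $1-4^ne^{-3n}$ we have $\sigma^\top V\sigma'\le t$ for all $\sigma,\sigma'$. Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979), then gives
$$\sum_{i,j}v_{i,j}\,(x_i\cdot z_j)\le2t$$
for all unit vectors $x_i,z_j$.

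Take the vectors that attain (1), and let $\gamma_i:=\min_j|x_i\cdot z_j|$. The number $v_{i,j}$ has the same sign as $x_i\cdot z_j$, and $|v_{i,j}|\ge p$. So $pn\sum_i\gamma_i\le2t$, and the mean of the $\gamma_i$ is at most $8/\sqrt{pn}$. By convexity, $\tau(U)=\sum_i\gamma_i^{-2}\ge pn^2/64$.

**The bound on $\kappa$.** For a small constant $c>0$ let $a:=\lfloor c^2p^2n^2\rfloor$ and $s:=2cpn^2$. Then $a+n\sqrt a\le s\le n^2$, so Theorem 9 gives
$$\ln|\mathcal K_a|\le6cpn^2\ln\frac9{2cp}\le\frac{pn^2}4\ln\frac1p.$$
The last step holds for small enough $c$ because $\ln(1/p)\ge\ln2$.

By Chebyshev's inequality, $U$ has at least $pn^2/2$ positive entries except with probability at most $4/(pn^2)$. Each matrix with this many positive entries has probability at most $p^{pn^2/2}$. Therefore
$$\Pr(\kappa(U)\le a)\le\frac4{pn^2}+p^{pn^2/4}\le\frac4n+2^{-n/4}.$$
Outside this event $\kappa(U)\ge a+1>c^2p^2n^2$. ∎

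### A.9. Proof of Theorem 9

The first prediction of a kernel algorithm is always $1$, so $|\mathcal K_0|=1$. We may therefore assume that $a\ge1$.

**Lemma 14** *For every $U\in\mathcal K_a$ there are a kernel $K$, a set $A\subseteq[n]$ and a matrix $W\in\mathbb R^{m\times n}$ such that:*

- *$|A|\le\sqrt a$;*
- *$W$ has at most $a$ non-zero entries, all in columns belonging to $A$;*
- *$\operatorname{sign}(WK)$ differs from $U$ in at most $n\sqrt a$ entries.*

**Proof** Choose $K$, and a kernel algorithm for each row, whose worst-case mistake counts sum to at most $a$. Let $r:=\lceil\sqrt a\rceil$, and draw $j_1,\dots,j_r$ independently and uniformly from $[n]$. At step $t$, present $j_t$ to exactly those algorithms whose current vector mislabels it. Every presentation is a mistake, so there are at most $a$ presentations in all.

Let the rows of $W_t$ be the vectors held just before step $t$. Let $E_t$ be the number of entries in which $\operatorname{sign}(W_tK)$ differs from $U$. Given the past, the expected number of presentations at step $t$ is $E_t/n$. So $\sum_{t\in[r]}\mathbb E\,E_t\le na$. Hence, for some $t$ and some outcome, $E_t\le na/r\le n\sqrt a$.

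Take $W:=W_t$ and $A:=\{j_1,\dots,j_{t-1}\}$, so that $|A|\le r-1\le\sqrt a$. Each row of $W$ is supported on the columns presented to its algorithm, which gives the second property. ∎

We use the following form of Warren's theorem (Goldberg and Jerrum, 1995). If $N\ge v\ge1$, then $N$ real polynomials of degree at most $d$ in $v$ variables realise at most $(8edN/v)^v$ sign patterns in $\{-,0,+\}^N$.

By Lemma 14, a matrix $U\in\mathcal K_a$ is determined by four choices.

1. **The set $A$.** There are at most $2^n\le2^s$ choices.
2. **The support of $W$.** This is a set of at most $s$ entries, so there are at most $(emn/s)^s$ choices.
3. **The matrix $\operatorname{sign}(WK)$.** Given the first two choices, the entries of $WK$ are $mn$ polynomials of degree at most $2$. The variables are the non-zero entries of $W$ and the entries of the rows of $K$ indexed by $A$. There are at most $a+n\sqrt a\le s$ variables, and $(16emn/v)^v$ is increasing for $0<v\le mn$. So there are at most $(16emn/s)^s$ choices.
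4. **The entries at which $\operatorname{sign}(WK)$ differs from $U$.** There are at most $s$ of these, so there are at most $(emn/s)^s$ choices.

Multiplying, and using $32e^3<9^3$, we obtain
$$|\mathcal K_a|\le(32e^3)^s(mn/s)^{3s}\le(9mn/s)^{3s}.\qquad∎$$
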